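# A Short Proof of the Learning Rates for a Functional Lasso-type Multi-Kernel SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the excess risk bound of Lv, Wang, Liu and Liu for the support vector machine (SVM) with a sparse multi-kernel representation. As in their work, the kernels are bounded, the target is sparse with components in the unit balls of the kernel spaces, and a Bernstein condition and a correlation condition are assumed. The tuning parameters must exceed explicit thresholds set by the kernel complexities and, when it is small, the Bernstein constant. The only empirical process results we quote are symmetrization and contraction. One deviation inequality, obtained from an elementary induction, controls both the hinge loss and the empirical norms in the penalty. The proof uses no Talagrand-type inequality, no peeling and no chaining. It also dispenses with the sup-norm condition and with the restrictions linking the number of kernels to the sample size.

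## 1 Introduction

Multi-kernel methods build a classifier $f=f_1+\dots+f_M$ from components in $M$ reproducing kernel Hilbert spaces (RKHSs). When only a few components matter, one wants a learning rate that pays for those components and depends on $M$ only logarithmically. Lv, Wang, Liu and Liu [1, Theorem 1] obtained such a rate for the hinge loss with a functional Lasso penalty.

Their proof follows Koltchinskii and Yuan [2] and the quantile regression analysis in [3]. It imports two results from [2]: a uniform comparison of empirical and population norms, and a bound for a weighted Rademacher process. It then applies the Talagrand–Bousquet inequality twice and takes a union bound over a two-parameter grid of radii. The resulting remainder $e^{-M}$ is treated as a separate case.

Our proof rests on three observations.

- By convexity, the loss process has to be controlled on just one ball of one norm.
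- The resulting deviation inequality holds for any Lipschitz function of the predictor. Applied to a truncated square, it also gives the norm comparison.
- Symmetrization and contraction, applied inside an exponential moment, reduce this inequality to the length of a random sum in a Hilbert space. That length is bounded by adding one summand at a time and using the concavity of the square root.

**Related work.** Penalties of this form go back to Meier, van de Geer and Bühlmann [4]. Moving the estimator toward the target along a segment is van de Geer's argument [5]. Haris, Simon and Shojaie [6] use this type of localization for additive models under entropy conditions. Chinot, Lecué and Lerasle [7] use it in place of peeling for Lipschitz losses with subgaussian designs.

Contraction applied to squares is standard [2, 8]. So are symmetrization and contraction inside exponential moments [9], and the ridge-type norm with its effective dimension [10]. Our Hilbert space estimate, Lemma 3, also follows from Talagrand's inequality up to constants, so we claim no novelty for its statement. Its direct proof is in the spirit of Pinelis [11], with a smoothed norm of the kind used in online learning [12]. Our contribution is to combine these devices so that they replace all of the probabilistic machinery in [1], including the parts imported from [2].

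## 2 Preliminaries and the Estimator

Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathcal X\times\{-1,1\}$. Write $P$ and $P_n$ for the population and empirical means, and $\|\cdot\|_2$ and $\|\cdot\|_n$ for the corresponding $L_2$ norms. Let $K_1,\dots,K_M$, $M\ge2$, be measurable kernels with $K_m(x,x)\le1$ and separable RKHSs $\mathcal H_m$. In particular, $\|h\|_\infty\le\|h\|_{K_m}$ for $h\in\mathcal H_m$. Put

$$\mathcal H=\mathcal H_1\times\dots\times\mathcal H_M,\qquad \mathcal B=\{f\in\mathcal H:\ \|f_m\|_{K_m}\le1\text{ for all }m\}.$$

A tuple $f\in\mathcal H$ is evaluated as $f(x)=\sum_mf_m(x)$, and $\|f\|_2$ denotes the norm of this sum.

For the hinge loss $\phi(s)=(1-s)_+$, let

$$\mathcal E(f)=\mathbb E\,\phi(Yf(X)),\qquad \mathcal E_n(f)=\frac1n\sum_{i=1}^n\phi(Y_if(X_i)).$$

The target $f^*\in\mathcal B$ minimizes $\mathcal E$ over $\mathcal B$, and $f_m^*=0$ outside a set $S\subseteq[M]$. For $J\subseteq[M]$ and deterministic $\lambda_m,\gamma_m>0$, define

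$$I_J(f)=\sum_{m\in J}\lambda_m\sqrt{\|f_m\|_n^2+\gamma_m\|f_m\|_{K_m}^2},\qquad I=I_{[M]}.$$

The estimator is any measurable choice of

$$\hat f\in\operatorname*{argmin}_{f\in\mathcal B}\ \{\mathcal E_n(f)+I(f)\}.$$

Fix $A\ge1$, and let $\mu_\ell^{(m)}\in[0,1]$ be the eigenvalues of the integral operator of $K_m$ with respect to the law of $X$. Following [2], the complexity $\epsilon_m=\epsilon(K_m)$ is the least $\epsilon\ge\sqrt{A\log M/n}$ such that

$$\Big(\frac1n\sum_{\ell\ge1}\min\{\mu_\ell^{(m)},\delta^2\}\Big)^{1/2}\le\epsilon\delta+\epsilon^2\qquad\text{for all }\delta\in(0,1].$$

Taking $\delta=\min\{\epsilon_m,1\}$, we obtain the only two properties of $\epsilon_m$ that we need:

$$n\epsilon_m^2\ge A\log M,\qquad \sum_{\ell\ge1}\min\{\mu_\ell^{(m)},\epsilon_m^2\}\le4n\epsilon_m^4.\tag{1}$$

## 3 Main Result

We keep the labels of the conditions and the tuning constants $C_0,C_1$ from [1]. Let

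$$N(g)=\sum_{m=1}^M\lambda_m\sqrt{\|g_m\|_2^2+\tfrac14C_0^2\gamma_m\|g_m\|_{K_m}^2}.$$

**Condition A (Bernstein condition).** There are $c_0>0$ and $\kappa\ge1$ such that

$$\|f-f^*\|_2\le c_0\big(\mathcal E(f)-\mathcal E(f^*)\big)^{1/(2\kappa)}\qquad\text{for all }f\in\mathcal B.$$

**Condition D (correlation condition).** There is $\Gamma>0$ such that $\Gamma\big(\sum_{m\in S}\|g_m\|_2^2\big)^{1/2}\le\|g\|_2$ for all $g\in\mathcal H$ in the cone

$$N(g)\le16C_0^2\sum_{m\in S}\lambda_m\sqrt{\|g_m\|_2^2+2C_0^{-2}\gamma_m\|g_m\|_{K_m}^2}.\tag{2}$$

We abbreviate $p=2\kappa/(2\kappa-1)\in(1,2]$ and $\Lambda=\big(\sum_{m\in S}\lambda_m^2\big)^{1/2}$.

**Theorem 1.** *Let $C_0\ge24$ and $C_1\ge264$. Assume Conditions A and D, and let*

$$\lambda_m\ge4C_0C_1\epsilon_m,\qquad\gamma_m\ge4\epsilon_m^2/C_0^2\qquad\text{for all }m\in[M].\tag{3}$$

*Then, with probability at least $1-3M^{-A}$,*

$$\mathcal E(\hat f)-\mathcal E(f^*)+I(\hat f-f^*)\le R_0:=\max\Big\{\Big(\frac{10c_0\Lambda}{\Gamma}\Big)^p,\ 32\sum_{m\in S}\lambda_m\sqrt{\gamma_m},\ 1536\sum_{m\in S}\lambda_m\epsilon_m\Big\}.\tag{4}$$

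*If either (a) $C_1\ge\Gamma^2c_0^{-p}$, or (b) $\sqrt{\gamma_m}\ge48\epsilon_m$ for all $m\in S$, then on the same event*

$$\mathcal E(\hat f)-\mathcal E(f^*)\le\max\Big\{\Big(\frac{16c_0}{\Gamma}\Big)^{\frac{2\kappa}{2\kappa-1}}\Big(\sum_{m\in S}\lambda_m^2\Big)^{\frac{\kappa}{2\kappa-1}},\ 32\sum_{m\in S}\lambda_m\sqrt{\gamma_m}\Big\}.\tag{5}$$

Condition A turns either bound into a bound on the estimation error $\|\hat f-f^*\|_2$.

**Comparison with [1].** Our source for the original statement is the supplementary material of [1], not its main text. The cone is its display (9), the two conditions are normalized as in its display (11), and the conclusion is its display (12). That conclusion is (5) with the larger factor $4\sqrt2C_0$ in place of $16$, under the tuning (3), with probability $1-4M^{-A}$.

The constants $C_0,C_1$ in [1] are unspecified constants in upper bounds and may be increased. The theorem of [1] therefore follows from case (a), for the whole range (3). We do not need its sup-norm Condition C, or the restrictions $\log M\ge2\log\log n$ and $2M\epsilon_m\le e^M$.

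**The constant $C_1$.** In [1], $C_1$ depends on the constant of Condition C. In case (a) it may instead depend on $c_0$, but only when $c_0$ is small. Indeed, a tuple with a single nonzero component, indexed in $S$, lies in the cone (2). Hence $\Gamma\le1$, unless every space $\mathcal H_m$ with $m\in S$ is trivial in $L_2$. Apart from that degenerate case, $C_1=\max\{264,c_0^{-2}\}$ suffices, and this equals $264$ when $c_0\ge1/16$.

In case (b), $C_1$ is always a numerical constant. A threshold of the type (b) is implicit in [1], since deducing its display (4) from its Lemma 1 uses $\gamma_m\ge\frac23C_0^2\epsilon_m^2$.

## Appendix A: Proofs

The argument has three parts. First, we state a deviation inequality on a single ball. Second, we deduce the norm comparison from it. Third, we prove Theorem 1 by examining one point on the segment from $f^*$ to $\hat f$. The deviation inequality is proved in Appendix B, from Lemma 1 and (1) alone.

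Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of everything else. Call a measurable function $\psi(z,s)$ of $z=(x,y)$ and $s\in\mathbb R$ *$L$-admissible* if it is $L$-Lipschitz in $s$ and $\psi(z,0)=0$. Write $\psi_g(z)=\psi(z,g(x))$.

**Lemma 1 (Symmetrization and contraction [13]).** *Let $\psi$ be $L$-admissible, let $\mathcal G$ be a countable, uniformly bounded class of measurable functions, and let $\Psi:\mathbb R\to\mathbb R$ be convex and nondecreasing. Then*

$$\mathbb E\Psi\Big(\sup_{g\in\mathcal G}(P-P_n)\psi_g\Big)\le\mathbb E\Psi\Big(\sup_{g\in\mathcal G}\frac2n\sum_{i=1}^n\sigma_i\psi_g(Z_i)\Big)\le\mathbb E\Psi\Big(\sup_{g\in\mathcal G}\frac{2L}n\sum_{i=1}^n\sigma_ig(X_i)\Big).$$

The first inequality is the usual symmetrization by an independent copy of the sample. The second is the contraction inequality without absolute values [13, (4.20) in the proof of Theorem 4.12]. By separability, the lemma applies to every bounded subset of $\mathcal H$.

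Define a deterministic norm on $\mathcal H$ by

$$\Omega(g)=\sum_{m=1}^M\epsilon_m\sqrt{\|g_m\|_2^2+\epsilon_m^2\|g_m\|_{K_m}^2}.$$

**Proposition 1.** *Fix $L,r>0$ and an $L$-admissible $\psi$. With probability at least $1-M^{-A-1}$,*

$$\sup_{\Omega(g)\le r}(P-P_n)\psi_g\le16Lr.$$

**Lemma 2.** *With probability at least $1-2M^{-A}$, for all $m\in[M]$ and $h\in\mathcal H_m$,*

$$\big|\,\|h\|_n^2-\|h\|_2^2\,\big|\le\tfrac12\big(\|h\|_2^2+64^2\epsilon_m^2\|h\|_{K_m}^2\big).\tag{6}$$

*Proof.* Fix $m$ and put $\eta=64\epsilon_m$. By homogeneity, it suffices to consider $h$ with $\|h\|_2^2+\eta^2\|h\|_{K_m}^2=1$. Such an $h$ has $\|h\|_\infty\le1/\eta$, and the tuple with $h$ in position $m$ and zeros elsewhere has $\Omega\le\epsilon_m$. Apply Proposition 1 to the two functions $\psi(z,s)=\pm\min\{s^2,\eta^{-2}\}$, with $L=2/\eta$ and $r=\epsilon_m$. This gives $|(P-P_n)h^2|\le32\epsilon_m/\eta=1/2$ for all such $h$. A union bound over the $2M$ applications finishes the proof. ∎

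### Proof of Theorem 1

Write $\Delta(g)=\mathcal E(f^*+g)-\mathcal E(f^*)$, let $\Delta_n$ be its empirical version, and put $\hat g=\hat f-f^*$. Fix a number $R>R_0$. Proposition 1, applied to $\psi(z,s)=\phi(yf^*(x)+ys)-\phi(yf^*(x))$ with $L=1$ and $r=R/32$, gives

$$\Delta(g)\le\Delta_n(g)+R/2\qquad\text{whenever }\Omega(g)\le R/32.\tag{7}$$

We work on the event where (6) and (7) both hold. It has probability at least $1-3M^{-A}$.

For $h\in\mathcal H_m$, (6) implies

$$\|h\|_2^2\le2\|h\|_n^2+64^2\epsilon_m^2\|h\|_{K_m}^2,\qquad\|h\|_n\le\tfrac54\|h\|_2+48\epsilon_m\|h\|_{K_m}.\tag{8}$$

By (3), $\epsilon_m^2\le C_0^2\gamma_m/4$. Since $(64^2+1)/4\le33^2$, (3) and the first inequality in (8) give

$$4C_0C_1\,\Omega(g)\le N(g)\le33C_0\,I(g)\qquad\text{for all }g\in\mathcal H.\tag{9}$$

In particular $\Omega\le I/32$, because $C_1\ge264$.

Suppose that $\Delta(\hat g)+I(\hat g)>R$. By continuity, there is $g=\theta\hat g$ with $0<\theta<1$ and

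$$\Delta(g)+I(g)=R.$$

Since $\mathcal B$ is convex, $f^*+g\in\mathcal B$. Hence $\|g_m\|_{K_m}\le2$ and $\Delta(g)\ge0$. Both $\Delta(g)$ and $I(g)$ are therefore at most $R$, and (7) applies to $g$.

The convex objective $\mathcal E_n+I$ is no larger at $\hat f$ than at $f^*$, so the same is true at $f^*+g$. By the triangle inequality and the sparsity of $f^*$,

$$\Delta_n(g)\le I(f^*)-I(f^*+g)\le I_S(g)-I_{S^c}(g)=2I_S(g)-I(g).$$

Together with (7), this gives $R\le R/2+2I_S(g)$. Put $T=\sum_{m\in S}\lambda_m\|g_m\|_2$. Using $\|g_m\|_{K_m}\le2$, the second inequality in (8), and $R>R_0$, we get

$$R\le4I_S(g)\le4\sum_{m\in S}\lambda_m\big(\|g_m\|_n+2\sqrt{\gamma_m}\big)\le5T+\sum_{m\in S}\lambda_m\big(384\epsilon_m+8\sqrt{\gamma_m}\big)\le5T+\frac R2.$$

Thus $R\le10T$. By (9),

$$N(g)\le33C_0R\le330C_0T\le16C_0^2T,$$

so $g$ lies in the cone (2). The Cauchy–Schwarz inequality, Condition D and Condition A now yield

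$$R\le10T\le\frac{10\Lambda}{\Gamma}\|g\|_2\le\frac{10c_0\Lambda}{\Gamma}R^{1/(2\kappa)}.$$

This says $R\le(10c_0\Lambda/\Gamma)^p\le R_0$, a contradiction. Hence $\Delta(\hat g)+I(\hat g)\le R$ with probability at least $1-3M^{-A}$. Letting $R\downarrow R_0$ proves (4).

It remains to deduce (5). In case (b), the third term of $R_0$ is at most the second. In case (a), if $\Lambda\le\Gamma$, then (3) and $1<p\le2$ give

$$1536\sum_{m\in S}\lambda_m\epsilon_m\le\frac{384\Lambda^2}{C_0C_1}\le16c_0^p\Big(\frac\Lambda\Gamma\Big)^2\le\Big(\frac{16c_0\Lambda}{\Gamma}\Big)^p.$$

If $\Lambda>\Gamma$, then (5) holds deterministically. Indeed, the Lipschitz property of $\phi$ and Condition A give $\Delta(\hat g)\le\|\hat g\|_2\le c_0\Delta(\hat g)^{1/(2\kappa)}$, so $\Delta(\hat g)\le c_0^p$. ∎

## Appendix B: Proof of Proposition 1

We start with the estimate for a single Hilbert space.

**Lemma 3.** *Let $v_1,\dots,v_n$ be independent copies of a random vector $v$ in a separable Hilbert space with norm $|\cdot|$. Suppose that $u:=n\epsilon^2\ge1/2$ and*

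$$|v|\le1,\qquad\mathbb E\langle w,v\rangle^2\le\epsilon^2|w|^2\ \text{ for all }w,\qquad\mathbb E|v|^2\le4n\epsilon^4.$$

*Then $\mathbb E\exp\big|\sum_{i=1}^n\sigma_iv_i\big|\le e^{5u}$.*

*Proof.* Let $q(x)=\sqrt{4u^2+|x|^2}$. Fix $x$ and set $w=x/q(x)$, so that $|w|\le1$. Let $\sigma$ be a uniform sign independent of $v$. The inequality $\sqrt{a^2+b}\le a+b/(2a)$, with $a=q(x)\ge2u$, gives

$$q(x+\sigma v)\le q(x)+\sigma\langle w,v\rangle+\frac{|v|^2}{4u}.$$

We average over $\sigma$ using $\cosh s\le e^{s^2/2}$. The resulting exponent lies in $[0,1]$, where $e^y\le1+2y$. Thus

$$\mathbb E\,e^{q(x+\sigma v)-q(x)}\le\mathbb E\exp\Big(\frac{\langle w,v\rangle^2}2+\frac{|v|^2}{4u}\Big)\le1+\epsilon^2+\frac{4n\epsilon^4}{2u}=1+3\epsilon^2.$$

Apply this to each summand in turn, conditionally on the preceding ones. Since $|x|\le q(x)$ and $q(0)=2u$, the expectation in the statement is at most $e^{2u}(1+3\epsilon^2)^n\le e^{5u}$. ∎

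*Proof of Proposition 1.* Equip $\mathcal H_m$ with the equivalent Hilbert norm

$$|h|_m^2=\epsilon_m^{-2}\|h\|_2^2+\|h\|_{K_m}^2,$$

so that $\Omega(g)=\sum_m\epsilon_m^2|g_m|_m$. Since $|h(x)|\le|h|_m$, there is a vector $v_m(x)$ with $h(x)=\langle h,v_m(x)\rangle_m$ and $|v_m(x)|_m\le1$. Moreover,

$$\mathbb E\langle h,v_m(X)\rangle_m^2=\|h\|_2^2\le\epsilon_m^2|h|_m^2.$$

Choose a basis $(e_\ell)$ of $\mathcal H_m$, orthonormal for $\|\cdot\|_{K_m}$, that diagonalizes the covariance operator $\mathbb E[K_m(X,\cdot)\otimes K_m(X,\cdot)]$. This operator is trace class and has the same nonzero eigenvalues as the integral operator. The basis is also orthogonal for $|\cdot|_m$, so Parseval's identity and (1) give

$$\mathbb E|v_m(X)|_m^2=\sum_\ell\frac{\|e_\ell\|_2^2}{|e_\ell|_m^2}=\sum_\ell\frac{\mu_\ell^{(m)}}{1+\mu_\ell^{(m)}/\epsilon_m^2}\le\sum_\ell\min\{\mu_\ell^{(m)},\epsilon_m^2\}\le4n\epsilon_m^4.$$

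Set

$$t=A\log M,\qquad W_m=\frac1{n\epsilon_m^2}\Big|\sum_{i=1}^n\sigma_iv_m(X_i)\Big|_m.$$

Since $1/2<t\le n\epsilon_m^2$, Lemma 3 applies. Jensen's inequality for the power $t/(n\epsilon_m^2)\le1$ then gives $\mathbb Ee^{tW_m}\le e^{5t}$. Also, the Cauchy–Schwarz inequality in each space shows that

$$\frac1n\sum_{i=1}^n\sigma_ig(X_i)\le\sum_{m=1}^M\epsilon_m^2|g_m|_mW_m\le\Omega(g)\max_mW_m.$$

Let $V=\sup_{\Omega(g)\le r}(P-P_n)\psi_g$. Lemma 1 with $\Psi(s)=e^{ts/(2Lr)}$ yields

$$\mathbb E\,e^{tV/(2Lr)}\le\mathbb E\max_me^{tW_m}\le Me^{5t}.$$

By Markov's inequality and $A\ge1$,

$$\mathbb P(V>16Lr)\le Me^{-3t}=M^{1-3A}\le M^{-A-1}.\qquad∎$$
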